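\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\lsh}{\textsc{QueryLSH}}
\newcommand{\eps}{\varepsilon}

\title{On the exact number of adaptive queries needed to break\\ Locality-Sensitive Hashing in Hamming space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the classical locality-sensitive hashing (LSH) data structure for Hamming space, with near radius $r$, far radius $cr$, and failure probability $\delta$ for a fixed query. Kapralov, Makarov and Sohler showed that $O(\log(cr)\log(1/\delta))$ adaptive queries produce a false negative with constant probability, provided that some data point is at distance at least $2cr$ from all others. We give a different adversary that needs only $O(\log(1/\delta))$ queries, in a larger range of parameters, and we prove that this is optimal. Under mild conditions we also determine the leading constant: $(e+o(1))\ln(1/\delta)$ queries suffice, and $(e-o(1))\ln(1/\delta)$ queries are necessary. The new adversary only needs a point at distance $(c-1+o(1))r$ from the rest of the dataset, and this distance is optimal too.
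\end{abstract}

\section{Introduction}

Approximate near neighbor search asks for a data point within distance $cr$ of a query whenever there is one within distance $r$. In high dimensions the standard solution is \emph{locality-sensitive hashing} (LSH), due to Indyk and Motwani~\cite{IM}. Its number of hash tables is proportional to $\ln(1/\delta)$, where $\delta$ is the probability that a fixed query is a \emph{false negative}, meaning that it gets no answer although it has a near point. A user whose queries are fixed in advance can therefore ask on the order of $1/\delta$ of them before expecting an error.

A user who looks at the answers can provoke an error much sooner. Kapralov, Makarov and Sohler~\cite{KMS} proved that in Hamming space $O(\log(cr)\log(1/\delta))$ adaptive queries find a false negative with probability $1/4-1/n$, if one of the $n$ data points is at distance at least $2cr$ from the others. They gave no lower bound for adaptive adversaries. This leaves open how many adaptive queries LSH withstands, whether that number grows with the radius, and how much isolation an attack needs. We answer these three questions.

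\textbf{Our results.} The main result is a faster attack under a weaker assumption.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollaries~\ref{cor:linear} and~\ref{cor:sharp}]\label{thm:inf-up}
Let $z$ be a data point with at most $d/(8cr)$ other points within distance $(c-1+o(1))r$, where $d$ is the dimension. A false negative at distance $r$ from $z$ can be found with probability $9/10$ using $O(\log(1/\delta))$ queries. Under mild further conditions it can be found with probability $1-o(1)$ using $(e+o(1))\ln(1/\delta)$ queries.
\end{theorem}

The $O(\log(1/\delta))$ bound holds in particular under the hypotheses of~\cite{KMS} (Lemma~\ref{lem:range}). The sharp constant requires that $c=o(\ln n)$, and that $\ln(1/\delta)$ tends to infinity more slowly than $\min\{cr/\ln n,\,n^{1-1/c}\}$. Neither the constant $e$ nor the distance $(c-1)r$ can be improved.

\begin{theorem}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:isolation}]\label{thm:inf-low}
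Fix $\xi>0$ and let $c=o(\ln n)$. If the data points are pairwise more than $2cr$ apart, then every adversary making $(e-\xi)\ln(1/\delta)$ queries finds a false negative with probability at most $\delta^{\Omega(1)}$. Moreover, for every fixed $c>1$ there are datasets with a point $z$ at distance $(c-1)r$ from all others such that, with high probability, no false negative exists within distance $r$ of $z$.
\end{theorem}

For an example, take $c=2$, $r\approx\ln^4 n$, $d\approx\ln^6 n$, $\delta\approx 1/n$, and a uniformly random dataset. The attack of~\cite{KMS} uses $O(\log n\log\log n)$ queries. We show that, with probability tending to one, the data structure survives $2.71\ln n$ queries of any adversary and is broken by $2.72\ln n$ queries of ours.

\section{Related Work}

\textbf{Attacks on Locality-Sensitive Hashing.}
The closest work is~\cite{KMS}, whose bound is, to our knowledge, the best one previously known. We take from it the model of the adversary and two observations: a false negative must differ from $z$ inside the support of every hash function, and a random point at distance $cr$ usually does so. Their adversary starts near $z$ and walks outwards, spending one binary search on each colliding hash function. Ours starts far from $z$, walks inwards, and never searches for an individual coordinate of a support.

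\textbf{Robust near neighbor search.}
False negatives can be ruled out by Las Vegas constructions~\cite{Pagh,Ahle}. Feng et al.~\cite{Feng} and Andoni, Haris, Kelman and Onak~\cite{AHKO} modify LSH so that it tolerates adaptive queries, using differential privacy and, in the latter paper, fair sampling. Our lower bound is a robustness guarantee for the unmodified data structure.

\textbf{Related techniques.}
Approaching a target while keeping a wrong answer is the principle of the boundary attack on classifiers~\cite{BRB}. Shrinking a failing input by deleting blocks is known as delta debugging~\cite{ZH}, and the variant in~\cite{ProbDD} picks blocks so as to maximize the expected gain. Reaching a rare event through a chain of likely conditional events is the idea of multilevel splitting~\cite{KH}, which was applied to adversarial examples in~\cite{WRTK}. The trade-off between the size of a pool and its chance of testing negative is familiar from group testing~\cite{AJS}. Our algorithm draws on all of these ideas. We contribute a schedule of block sizes for LSH, its analysis, and lower bounds that match it.

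\section{Preliminaries}\label{sec:prelims}

We write $\log$ for the binary logarithm, $[d]=\{1,\dots,d\}$, and $\dist$ for Hamming distance. For $z\in\{0,1\}^d$ and $X\subseteq[d]$, the point $z\oplus X$ is $z$ with the coordinates in $X$ flipped. The dataset $P$ consists of $n\ge 3$ points of $\{0,1\}^d$, with repetitions allowed. Throughout, $r$ and $cr$ are integers with $1\le r<cr\le d/28$.

\textbf{Basics of Locality Sensitive Hashing.}
A hash function $g$ is a sequence of $k$ coordinates, and it maps a point to its bits in these coordinates. The set of coordinates that occur in $g$ is its \emph{support} $\supp(g)$. Let $\Omega=[d]^k$ be the set of all hash functions and $\nu$ the uniform measure on it. The data structure draws a list $G=(g_1,\dots,g_L)$ of independent samples from $\nu$. Given an amplification parameter $\lambda\ge1$, we set, as in~\cite{KMS},
\[
k=\left\lceil\frac{\ln n}{-\ln(1-cr/d)}\right\rceil,\qquad
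\rho=\frac{\ln(1-r/d)}{\ln(1-cr/d)},\qquad
L=\lceil\lambda n^\rho\rceil .
\]
The procedure $\lsh(q)$ returns some $y\in P$ such that $\dist(q,y)\le cr$ and $g(q)=g(y)$ for a function $g$ in $G$. If there is no such $y$, it returns $\bot$.

\begin{definition}[False negative]
A query $q$ is a false negative if it is within distance $r$ of $P$ and $\lsh(q)=\bot$.
\end{definition}

For $0<m\le d$ let
\[
p(m)=(1-m/d)^k,\qquad \varphi(m)=-L\ln(1-p(m)).
\]
Two points at distance $m$ collide under a single function with probability $p(m)$, and under no function of $G$ with probability $e^{-\varphi(m)}$. The worst-case probability that a fixed query is a false negative is therefore exactly $\delta=e^{-\varphi(r)}$. We abbreviate
\[
\Lambda=\varphi(r)=\ln(1/\delta),\qquad \eta=\varphi(r)-\varphi(r+1),\qquad \kappa=kr/d .
\]
The following estimates are proved in Appendix~\ref{app:estimates}.

\begin{lemma}[Bounds on the parameters]\label{lem:params}
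The function $\varphi$ is decreasing and convex, and $\varphi(r+i)\le\Lambda e^{-\kappa i/r}$ for $0\le i\le d-r$. Also $L\le(\lambda+1)n^{1/c}$ and
\[
\Big(1-\frac{cr}{d}\Big)\frac{\ln n}{c}\le\kappa\le\frac{\ln n}{c}+\frac rd .
\]
If $c\le\ln n$, then in addition
\[
p(r)\le e^{-\kappa}\le0.39,\qquad \tfrac{27}{28}\lambda\le Lp(r)\le\Lambda\le2(\lambda+1),\qquad \eta\le\frac{2(\lambda+1)\ln n}{cr}.
\]
\end{lemma}

\textbf{Defining the adversary.}
We use the model of~\cite{KMS}. The dataset is fixed before $G$ is drawn. The adversary knows $P$ and all parameters, may be randomized, and learns about $G$ only by calling $\lsh$. It succeeds if one of its queries is a false negative.

\section{Adversarial Algorithm}\label{sec:alg}

Call a number $\eps$ \emph{admissible} if
\[
\max\Big\{\frac{28cr}{d},\ \frac{4\log(2crn)}{r}\Big\}\le\eps\le1 .
\]

\begin{definition}[Isolation]
Let $z\in P$. A point $y\in P$ with $y\ne z$ is \emph{close} if $\dist(y,z)<(c-1+\eps)r$, and \emph{distant} otherwise. The point $z$ is \emph{$\eps$-isolated} if there are at most $d/(8cr)$ close points.
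\end{definition}

In this section $\eps$ is admissible and $z$ is $\eps$-isolated. Let $F$ be the set of coordinates in which all close points agree with $z$. Each close point excludes fewer than $cr$ coordinates, so $|F|\ge7d/8\ge cr$.

For $X\subseteq[d]$ let
\[
N(X)=\{g\in\Omega:\supp(g)\cap X=\emptyset\}
\]
be the set of functions under which $z\oplus X$ collides with $z$. Its measure is $p(|X|)$. We say that $G$ \emph{meets} a subset of $\Omega$ if some $g_i$ lies in it, and that $G$ \emph{avoids} it otherwise. We call $X$ \emph{negative} if $G$ avoids $N(X)$, and \emph{positive} otherwise.

\textbf{Algorithm outline.}
The adversary starts with a random set $X\subseteq F$ that is large enough to be negative, and shrinks it to size $r$. To do so it picks a block $B\subseteq X$ and tests $X\setminus B$. If that set is still negative, $B$ is deleted. Otherwise $B$ is \emph{frozen}: it stays in $X$ and is never tested again.

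Progress is measured by $\varphi(|X|)$, which has to rise from about $0$ to $\Lambda$. We will show that a deletion which raises it by $\gamma$ succeeds with probability at least $e^{-\gamma}$, whatever happened before. The expected progress $\gamma e^{-\gamma}$ is largest at $\gamma=1$, and this leads to $e\Lambda$ queries.

The difficulty is that at most $r$ coordinates may be frozen. Far from $z$ the function $\varphi$ is nearly flat, so a block with $\gamma=1$ is large and we cannot afford to freeze many of them. We therefore begin with small values of $\gamma$ and raise them to $1$ gradually.

Formally, fix an integer $J\ge1$, and define the thresholds
\[
\tau_j=\begin{cases}j^2/(4J)&\text{if }1\le j\le2J,\\ j-J&\text{if }j>2J.\end{cases}
\]
Let $m_j$ be the least $m\in\{r,\dots,cr\}$ with $\varphi(m)\le\tau_j$, and let $m_j=cr$ if there is none. The sequence $m_j$ is nonincreasing. Put $T=\lceil\Lambda\rceil+J$. Since $\tau_j\ge j-J$ for all $j$, we have $m_T=r$. For $2\le j\le T$ let
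\[
b_j=m_{j-1}-m_j,\qquad\gamma_j=\varphi(m_j)-\varphi(m_{j-1}).
\]

\begin{algorithm}[h]
\caption{Adaptive adversarial walk towards $z$.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Point $z$, set $F$, levels $m_1\ge\dots\ge m_T=r$
\STATE Order $F$ uniformly at random
\STATE $X\gets$ the first $m_1$ elements of $F$;\quad $K\gets\emptyset$
\IF{$\lsh(z\oplus X)\ne\bot$}
  \RETURN \textsc{Fail}
\ENDIF
\FOR{$j=2,\dots,T$}
  \WHILE{$|X|>m_j$}
    \IF{$|K|>r$}
      \RETURN \textsc{Fail}
    \ENDIF
    \STATE $B\gets$ the first $b_j$ elements of $X\setminus K$
    \IF{$\lsh(z\oplus(X\setminus B))=\bot$}
      \STATE $X\gets X\setminus B$
    \ELSE
      \STATE $K\gets K\cup B$
    \ENDIF
  \ENDWHILE
\ENDFOR
\RETURN $z\oplus X$
\end{algorithmic}
\end{algorithm}

The adversary is Algorithm~\ref{alg:main}, in which $K\subseteq X$ is the set of frozen coordinates. The block $B$ always exists, because at that point $|X\setminus K|\ge m_{j-1}-r\ge b_j$. Every queried set has between $r$ and $cr$ elements. Every query after the first deletes or freezes a coordinate, so there are at most $cr+1$ queries. If a point is returned, then it is at distance $r$ from $z$ and has been answered with $\bot$, so it is a false negative.

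The analysis rests on three lemmas. The first describes the effect of conditioning on earlier answers. Part~(a) will give the upper bound and part~(b) the lower bound. Part~(a) is an instance of the negative association of balls in bins~\cite{DR}; we prove both parts with one coupling.

\begin{lemma}[Conditioning]\label{lem:cond}
Let $N\subseteq N'\subsetneq\Omega$ and $W_1,\dots,W_t\subseteq\Omega$. Let $\mathcal E$ be the event that $G$ avoids $N$ and meets every $W_i$, and suppose that $\Pr[\mathcal E]>0$. Put $\sigma=(1-\nu(N'))/(1-\nu(N))$.
\begin{enumerate}
\item[(a)] If every $W_i$ is disjoint from $N'\setminus N$, then $\Pr[G\text{ avoids }N'\mid\mathcal E]\ge\sigma^L$.
\item[(b)] In all cases, $\Pr[G\text{ avoids }N'\mid\mathcal E]\le\sigma^{L-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $N\neq N'$. Call a list \emph{good} if it meets every $W_i$. Let $G'$ consist of $L$ independent uniform elements of $\Omega\setminus N'$. Form $G''$ by keeping each entry of $G'$ independently with probability $\sigma$, and otherwise replacing it with a fresh uniform element of $N'\setminus N$. The entries of $G''$ are independent and uniform in $\Omega\setminus N$. Thus $G'$ and $G''$ are distributed as $G$ conditioned on avoiding $N'$ and $N$, respectively, and
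\[
\Pr[G\text{ avoids }N'\mid\mathcal E]
=\frac{(1-\nu(N'))^L\Pr[G'\text{ good}]}{(1-\nu(N))^L\Pr[G''\text{ good}]}
=\sigma^L\,\frac{\Pr[G'\text{ good}]}{\Pr[G''\text{ good}]} .
\]
Under the hypothesis of~(a), no fresh entry lies in any $W_i$. So $G'$ is good whenever $G''$ is, and the last fraction is at least $1$.

For~(b), a good list $G'$ has at most $t$ entries that together meet every $W_i$. They are all kept with probability at least $\sigma^t$. Hence $\Pr[G''\text{ good}]\ge\sigma^t\Pr[G'\text{ good}]$.
\end{proof}

The second lemma will bound the expected number of frozen coordinates.

\begin{lemma}[Schedule]\label{lem:schedule}
We have $0\le\gamma_j\le1+\eta$ for $2\le j\le T$, and
\[
\sum_{j=2}^Tb_j\gamma_j\le\Lambda+1+\frac{4r}{\kappa}\ln\Big(1+\tfrac32\sqrt{\Lambda/J}\Big).
\]
\end{lemma}

\begin{proof}
Let $w_j=\tau_j-\tau_{j-1}$. For $2\le j\le2J$ we have $w_j=(2j-1)/(4J)\le\min\{1,3(j-1)/(4J)\}$. For $j>2J$ we have $w_j=1$ and $\tau_{j-1}\ge J$. In both cases
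\begin{equation}\label{eq:w}
w_j\le\min\Big\{1,\ \tfrac32\sqrt{\tau_{j-1}/J}\Big\}.
\end{equation}

If $b_j=0$ then $\gamma_j=0$, so we only consider indices with $b_j\ge1$. Let $I_j=\{m_j,\dots,m_{j-1}-1\}$. By the definition of $m_{j-1}$, every $m\in I_j$ has $\varphi(m)>\tau_{j-1}$. Since $m_j<cr$, we also have $\varphi(m_j)\le\tau_j$. Writing $\eta_j=\varphi(m_{j-1}-1)-\varphi(m_{j-1})$, we get
\[
\gamma_j=\varphi(m_j)-\varphi(m_{j-1}-1)+\eta_j\le w_j+\eta_j .
\]
By convexity, the differences $\varphi(m)-\varphi(m+1)$ are nonincreasing in $m$. Hence $\eta_j\le\eta$, which proves the first claim. For the same reason $b_j\eta_j\le\gamma_j$, and so $\sum_jb_j\eta_j\le\sum_j\gamma_j\le\Lambda$.

It remains to bound $\sum_jb_jw_j$. Put $a=\frac32\sqrt{\Lambda/J}$. If $r+i\in I_j$, then $\tau_{j-1}<\varphi(r+i)\le\Lambda e^{-\kappa i/r}$, and \eqref{eq:w} gives $w_j\le\min\{1,ae^{-\kappa i/(2r)}\}$. The sets $I_j$ are disjoint and $|I_j|=b_j$. Using $\min\{1,u\}\le2u/(1+u)$, we obtain
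\[
\sum_jb_jw_j\le\sum_{i\ge0}\min\{1,ae^{-\kappa i/(2r)}\}
\le1+\int_0^\infty\frac{2ae^{-\kappa x/(2r)}}{1+ae^{-\kappa x/(2r)}}\,dx
=1+\frac{4r}{\kappa}\ln(1+a).\qedhere
\]
\end{proof}

The third lemma removes the other data points from the analysis. The \emph{ideal run} of Algorithm~\ref{alg:main} uses the same $G$ and the same order of $F$ as the real run, but treats the answer to $z\oplus Y$ as $\bot$ exactly when $Y$ is negative.

\begin{lemma}[Other points do not interfere]\label{lem:ideal}
With probability at least $1-1/n$, the real run and the ideal run make the same queries and have the same output.
\end{lemma}

\begin{proof}
Call a set $Y\subseteq F$ with $r\le|Y|\le cr$ \emph{clean} if no distant point is within distance $cr$ of $z\oplus Y$. We first check that for a clean $Y$, the real answer to $z\oplus Y$ is $\bot$ exactly when $Y$ is negative. If $Y$ is positive, then $z$ is a valid answer. If $Y$ is negative, then every support intersects $Y$. The point $z$ and all close points differ from $z\oplus Y$ in every coordinate of $Y$, so none of them collides with it. Distant points are too far away to be returned. By induction on the queries, it now suffices to show that all sets queried in the ideal run are clean with probability at least $1-1/n$.

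Consider first a uniformly random $m$-subset $Y$ of $F$, where $r\le m\le cr$, and a distant point $z\oplus D$. Its distance from $z\oplus Y$ is $m+|D|-2|Y\cap D|$. If this is at most $cr$, then $|D|\le2cr$ and
\[
|Y\cap D|\ge\frac{m-(1-\eps)r}{2}\ge\frac{\eps m}{2}.
\]
Let $t=\lceil\eps m/2\rceil$. Since $|F|\ge 7d/8$ and $\eps$ is admissible, the probability of this event is at most
\[
\binom mt\Big(\frac{2cr}{|F|}\Big)^t\le\Big(\frac{2e}{\eps}\cdot\frac{16cr}{7d}\Big)^t\le2^{-t}\le2^{-\eps r/2}\le(2crn)^{-2}.
\]
So $Y$ fails to be clean with probability at most $n(2crn)^{-2}$.

The queried sets are chosen adaptively, but they are uniform by symmetry. Write the random order of $F$ as the image of a fixed order under a uniform permutation $\pi$ of $F$, extended by the identity to $[d]$. Let $\widetilde G$ be obtained by applying $\pi^{-1}$ to all coordinates in $G$. Given any value of $\pi$, the list $\widetilde G$ has the law of $G$, so it is independent of $\pi$. The ideal run queries the sets $\pi(Y_1),\pi(Y_2),\dots$, where $Y_1,Y_2,\dots$ are the sets queried by the ideal run with the fixed order and the list $\widetilde G$. Condition on $\widetilde G$. Then the $Y_i$ are fixed, there are at most $cr+1\le2cr$ of them, and each $\pi(Y_i)$ is a uniform subset of $F$ of size $|Y_i|$. A union bound finishes the proof.
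\end{proof}

\subsection{Analysis of the algorithm}

We first analyze a single test, and then the whole walk.

\begin{lemma}[One step of the adversarial walk]\label{lem:step}
In the ideal run, condition on the order of $F$ and on all answers preceding some test made in iteration $j$ of the for loop. The tested set is negative with probability at least $e^{-\gamma_j}$.
\end{lemma}

\begin{proof}
Let $X$ be the current set and $B$ the current block. Put $N=N(X)$ and $N'=N(X\setminus B)$. The set $X$ has been found negative, and every set found negative so far contains $X$. So the negative answers together say exactly that $G$ avoids $N$.

Each earlier positive answer says that $G$ meets $W_i=N(X_i\setminus B_i)$, where $X_i\supseteq X$ was the current set at the time and $B_i\subseteq K$ is the block that was then frozen. Since $B\subseteq X\setminus K$, we have $B\subseteq X_i\setminus B_i$. The support of a function in $N'\setminus N$ intersects $B$, so such a function is not in $W_i$. Lemma~\ref{lem:cond}(a) therefore applies, and gives the lower bound
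\[
\Big(\frac{1-p(m_j)}{1-p(m_{j-1})}\Big)^L=e^{-\gamma_j}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps$ be admissible and let $z\in P$ be $\eps$-isolated. Let $J\ge1$ be an integer, $T=\lceil\Lambda\rceil+J$, and $\beta>0$. Algorithm~\ref{alg:main} returns a false negative at distance $r$ from $z$ after at most
\[
e^{1+\eta}\big(T+\sqrt{T/\beta}\big)
\]
queries, except with probability at most
\begin{equation}\label{eq:fail}
\beta+\frac1{4J}+\frac{L+1}{n}+2e^\eta\left(\frac{\Lambda+1}{r}+\frac4\kappa\ln\Big(1+\tfrac32\sqrt{\Lambda/J}\Big)\right).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ideal} we may analyze the ideal run, at a cost of $1/n$ in the probability. Fix the order of $F$.

If $\varphi(m_1)\le\tau_1$, the first set is positive with probability $1-e^{-\varphi(m_1)}\le1/(4J)$. Otherwise $m_1=cr$, and it is positive with probability at most $Lp(cr)\le L/n$. From now on condition on the first set being negative.

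We may generate the remaining answers from independent uniform variables $U_{j,i}\in[0,1]$ as follows. The $i$-th test of iteration $j$ is declared negative if $U_{j,i}$ is at most its conditional probability of being negative, given the earlier answers. Let $Z_j$ be the number of terms of $U_{j,1},U_{j,2},\dots$ that precede the first term which is at most $e^{-\gamma_j}$. By Lemma~\ref{lem:step}, iteration $j$ has at most $Z_j$ positive tests. It has at most one negative test. The $Z_j$ are independent geometric variables with
\[
\E Z_j=e^{\gamma_j}-1,\qquad\operatorname{Var}Z_j\le e^{2\gamma_j}.
\]

The number of queries is at most $1+\sum_{j=2}^T(1+Z_j)$. By Lemma~\ref{lem:schedule}, this variable has mean at most $e^{1+\eta}T$ and variance at most $e^{2+2\eta}T$. By Chebyshev's inequality it exceeds the claimed bound with probability at most $\beta$.

The only remaining way to fail is that $|K|>r$, which implies $\sum_jb_jZ_j>r$. For $0\le\gamma\le1+\eta$ we have
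\[
e^\gamma-1=\gamma\int_0^1e^{\gamma x}\,dx\le(e-1)e^\eta\gamma\le2e^\eta\gamma .
\]
Hence $\E\sum_jb_jZ_j\le2e^\eta\sum_jb_j\gamma_j$. By Markov's inequality and Lemma~\ref{lem:schedule}, the probability that $\sum_jb_jZ_j>r$ is at most the last term of~\eqref{eq:fail}.
\end{proof}

Two choices of $J$ give the two parts of Theorem~\ref{thm:inf-up}. In both corollaries $\eps$ is admissible and $z$ is $\eps$-isolated.

\begin{corollary}[Optimal order]\label{cor:linear}
Let $c\le\ln n$ and $\lambda+1\le\min\{cr/\ln n,\ r/1000,\ n^{1-1/c}/100\}$. With probability at least $9/10$, a false negative at distance $r$ from $z$ is found using $O(\lambda)=O(\log(1/\delta))$ queries.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:params} gives $\Lambda=\Theta(\lambda)$, $\eta\le2$, $\kappa\ge27/28$, $(\Lambda+1)/r\le0.003$, and $(L+1)/n\le2L/n\le0.02$. Take $\beta=0.01$ and $J=\lceil10^8(\Lambda+1)\rceil$. Since $2e^2\le15$, the bound~\eqref{eq:fail} is at most
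\[
0.01+10^{-8}+0.02+15\,(0.003+0.0007)<0.1 .
\]
The number of queries is at most $e^3(T+10\sqrt T)=O(\lambda)$.
\end{proof}

\begin{corollary}[Optimal constant]\label{cor:sharp}
Let $n\to\infty$, and suppose that $c=o(\ln n)$, $\lambda\to\infty$, and $\lambda=o(\min\{cr/\ln n,\ n^{1-1/c}\})$. With probability $1-o(1)$, a false negative at distance $r$ from $z$ is found using at most $(e+o(1))\ln(1/\delta)$ queries.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:params}, $\kappa$ and $\Lambda$ tend to infinity, while $\eta$, $\Lambda/r$ and $L/n$ tend to zero. Take $\beta=\Lambda^{-1/2}$ and $J=\lceil\Lambda/\kappa+\sqrt\Lambda\,\rceil$. Then $T=(1+o(1))\Lambda$ and $\sqrt{T/\beta}=o(\Lambda)$, which gives the number of queries. Since $J\to\infty$ and $\Lambda/J\le\kappa$, every term of~\eqref{eq:fail} tends to zero.
\end{proof}

\section{Limits of any attacking scheme}\label{sec:limits}

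\textbf{The number of queries.}
Call $P$ \emph{separated} if any two distinct points of $P$ are more than $2cr$ apart. In a separated dataset every point is isolated, both in our sense and in that of~\cite{KMS}. Random datasets are an example: if $d\ge48\ln n$, then with probability at least $1-1/n$ all pairwise distances among $n$ independent uniform points are at least $d/4>2cr$ \cite[Lemma~A.7]{KMS}. The next theorem holds for adversaries of unlimited computational power.

\begin{theorem}\label{thm:lower}
Let $P$ be separated. Let $Q\ge1$ be an integer, put $\Lambda'=(1-Q/L)\Lambda$, and suppose that $Q\le e\Lambda'$. Every adversary that makes at most $Q$ queries succeeds with probability at most
\[
\exp\Big(-\big(\sqrt{\Lambda'}-\sqrt{Q/e}\big)^2\Big).
\]
In particular:
\begin{enumerate}
\item[(a)] If $c\le\ln n$, an adversary with at most $\ln(1/\delta)$ queries succeeds with probability at most $\delta^{1/100}$.
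\item[(b)] If $c=o(\ln n)$ and $\alpha\in(0,1)$ is fixed, an adversary with at most $\alpha e\ln(1/\delta)$ queries succeeds with probability at most $\delta^{(1-\sqrt\alpha)^2-o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypothesis implies $Q<L$. By averaging we may assume that the adversary is deterministic. A query at distance more than $cr$ from $P$ is always answered with $\bot$ and is not a false negative, so we may assume that no such query is made. Every other query has the form $y\oplus X$ with $|X|\le cr$ for a unique point $y\in P$. Its answer is $\bot$ if $X$ is negative, and $y$ otherwise. By padding we may assume that there are exactly $Q$ queries, with sets $X_1,\dots,X_Q$.

Let $N_i$ be the union of the sets $N(X_s)$ over all $s\le i$ for which $X_s$ is negative. This is the part of $\Omega$ that the adversary knows $G$ to avoid. Define the potential
\[
\Phi_i=-(L-Q)\ln(1-\nu(N_i)),\qquad \Phi_0=0 .
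\]
If the adversary succeeds, then some $X_s$ with $|X_s|\le r$ is negative. In that case $\nu(N_Q)\ge p(r)$, and so $\Phi_Q\ge\Lambda'$.

Condition on the first $i-1$ answers. They determine $X_i$. They say exactly that $G$ avoids $N_{i-1}$ and meets $N(X_s)$ for each of the $t<Q$ earlier positive sets $X_s$. Let $N'=N_{i-1}\cup N(X_i)$. If $N'=\Omega$, then $X_i$ must be positive and the potential does not change. Otherwise let
\[
\sigma=\frac{1-\nu(N')}{1-\nu(N_{i-1})},\qquad\gamma=-(L-Q)\ln\sigma\ge0 .
\]
The potential rises by $\gamma$ if $G$ avoids $N'$, and is unchanged if not. By Lemma~\ref{lem:cond}(b), the former has conditional probability at most $\sigma^{L-t}\le\sigma^{L-Q}=e^{-\gamma}$. So for $\theta\in[0,1)$, the conditional expectation of $e^{\theta(\Phi_i-\Phi_{i-1})}$ is at most
\[
1+e^{-\gamma}(e^{\theta\gamma}-1)\le1+\theta\gamma e^{-(1-\theta)\gamma}\le1+\frac{\theta}{e(1-\theta)} .
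\]
Here we used $e^x-1\le xe^x$ and $xe^{-x}\le1/e$. Iterating over the $Q$ queries and applying Markov's inequality gives
\[
\Pr[\Phi_Q\ge\Lambda']\le\exp\Big(\frac{\theta Q}{e(1-\theta)}-\theta\Lambda'\Big).
\]
The choice $\theta=1-\sqrt{Q/(e\Lambda')}$ yields the stated bound.

For~(a), Lemma~\ref{lem:params} gives $Q/L\le\Lambda/L=-\ln(1-p(r))\le-\ln0.61<1/2$. Hence $\Lambda'\ge\Lambda/2\ge Q/e$, and $(\sqrt{1/2}-\sqrt{1/e})^2>1/100$. For~(b), we have $\kappa\to\infty$, so $p(r)\to0$ and $Q/L\le e\Lambda/L\to0$. Hence $\Lambda'=(1-o(1))\Lambda$.
\end{proof}

On separated datasets, part~(a) matches Corollary~\ref{cor:linear} up to a constant factor. Part~(b) shows that in the whole range of Corollary~\ref{cor:sharp}, the best possible success probability jumps from $o(1)$ to $1-o(1)$ at $(e\pm o(1))\ln(1/\delta)$ queries.

\textbf{The isolation radius.}
If $c$ is fixed, $r/\ln n\to\infty$ and $r/d\to0$, then some $\eps=o(1)$ is admissible. Our attack then works whenever the other points are at distance $(c-1+o(1))r$ or more from $z$. At distance exactly $(c-1)r$, they can protect the entire ball of radius $r$ around $z$.

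\begin{theorem}\label{thm:isolation}
Fix $c>1$ and let $n\to\infty$. Suppose that $r/\ln n\to\infty$, $r/d\to0$, $\ln d=o(\sqrt{\ln n})$, and $1\le\lambda\le n$. There is a dataset $P$ consisting of a point $z$ and $n-1$ points at distance $(c-1)r$ from $z$ such that, with probability $1-o(1)$, no point within distance $r$ of $z$ is a false negative.
\end{theorem}

\begin{proof}
Put $s=(c-1)r$ and $t=\lceil2\ln d\rceil$. By Lemma~\ref{lem:params}, $\kappa=(1+o(1))(\ln n)/c$, so $k/d=\kappa/r=o(1)$. For large $n$ we have $t\le\min\{s,\kappa/e\}$. Moreover $(d+1)^t=n^{o(1)}$. Let the other points of $P$ be $z\oplus D_1,\dots,z\oplus D_{n-1}$, where the $D_i$ are independent uniform $s$-subsets of $[d]$, independent of $G$. We claim that with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] for every $X\subseteq[d]$ with $|X|\le r$, some $g$ in $G$ has $|\supp(g)\cap X|\le t$;
\item[(ii)] for every $g$ in $G$ and every $U\subseteq\supp(g)$ with $|U|\le t$, some $D_i$ has $\supp(g)\cap D_i=U$.
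\end{enumerate}

It suffices to prove~(i) for $|X|=r$. The probability that exactly $t$ of the $k$ coordinates of a random function fall into $X$ is
\[
\binom kt\Big(\frac rd\Big)^t\Big(1-\frac rd\Big)^{k-t}\ge\Big(\frac\kappa t\Big)^tp(r)\ge e^tp(r)\ge d^2p(r).
\]
Since $Lp(r)\ge1/2$, a union bound over $X$ shows that~(i) fails with probability at most $2^de^{-d^2/2}=o(1)$.

For~(ii), fix $G$, $g$ and $U$, and draw the elements of $D_i$ one at a time. With probability at least $d^{-t}$, the first $|U|$ draws are the elements of $U$. Each later draw misses $\supp(g)$ with conditional probability at least $1-k/(d-s)$. Hence
\[
\Pr[\supp(g)\cap D_i=U]\ge d^{-t}\Big(1-\frac k{d-s}\Big)^s\ge n^{-(c-1)/c-o(1)} .
\]
The probability that no $D_i$ works is therefore at most $\exp(-n^{1/c-o(1)})$. There are at most $L(d+1)^t\le n^{2+o(1)}$ pairs $(g,U)$, so~(ii) fails with probability $o(1)$.

Now assume (i) and~(ii), and let $q=z\oplus X$ with $|X|\le r$. Take $g$ from~(i), and take $D_i$ from~(ii) for $U=\supp(g)\cap X$. The points $q$ and $z\oplus D_i$ agree on $\supp(g)$, and their distance is at most $r+s=cr$. So $\lsh(q)\ne\bot$. By averaging, some fixed choice of $D_1,\dots,D_{n-1}$ satisfies (i) and~(ii) with probability $1-o(1)$ over $G$.
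\end{proof}

The hypotheses hold, for instance, for the example parameters in the introduction. The theorem concerns attacks near the given point $z$, which is the task considered here and in~\cite{KMS}. It does not exclude false negatives near other points of $P$.

\appendix
\section{Omitted proofs and statements}

\subsection{Proofs from Section~\ref{sec:prelims}}\label{app:estimates}

\begin{proof}[Proof of Lemma~\ref{lem:params}]
The function $p$ is decreasing and convex, and $u\mapsto-\ln(1-u)$ is increasing and convex. So $\varphi$ is decreasing and convex. Since $-\ln(1-u)/u$ increases with $u$,
\[
\frac{\varphi(r+i)}{\varphi(r)}\le\frac{p(r+i)}{p(r)}=\Big(1-\frac i{d-r}\Big)^k\le e^{-ki/d}=e^{-\kappa i/r}.
\]
Bernoulli's inequality $(1-r/d)^c\ge1-cr/d$ gives $\rho\le1/c$, so $L\le(\lambda+1)n^\rho\le(\lambda+1)n^{1/c}$. Applying $x\le-\ln(1-x)\le x/(1-x)$ with $x=cr/d$ gives
\[
\Big(1-\frac{cr}d\Big)\frac{d\ln n}{cr}\le k\le\frac{d\ln n}{cr}+1,
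\]
which is the bound on $\kappa$.

Now let $c\le\ln n$. Then $\kappa\ge27/28$, so $p(r)\le e^{-\kappa}\le0.39$. The definitions of $k$ and $\rho$ give $(1-r/d)n^{-\rho}\le p(r)\le n^{-\rho}$, and therefore $\frac{27}{28}\lambda\le Lp(r)\le\lambda+1$. It follows that
\[
Lp(r)\le\Lambda\le\frac{Lp(r)}{1-p(r)}\le2(\lambda+1).
\]
Finally, $d\ge28cr$ implies $k/d\le\frac{29}{28}\cdot\frac{\ln n}{cr}$ and $d/(d-r)\le\frac{28}{27}$. By convexity,
\[
\eta\le-\varphi'(r)=\frac{Lp(r)}{1-p(r)}\cdot\frac k{d-r}\le\frac{\lambda+1}{0.61}\cdot\frac{29}{27}\cdot\frac{\ln n}{cr}\le\frac{2(\lambda+1)\ln n}{cr}.\qedhere
\]
\end{proof}

\subsection{Comparison of the parameter ranges}

\begin{lemma}\label{lem:range}
Let $\lambda\ge1$, and assume the hypotheses of \cite[Theorem~4.6]{KMS}:
\[
28\ln^3n\le r\le\frac d{28\ln n},\qquad
\lambda+1\le\frac1{8e^2}\min\Big\{\frac r{\ln n},\,n^{1/8}\Big\},\qquad
1+\frac{80+16\ln(\lambda+1)}{\ln n}\le c\le\ln n,
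\]
and $z$ is at distance at least $2cr$ from every other point of $P$. Then $\eps=c/\ln n$ is admissible, $z$ is $\eps$-isolated, and the hypotheses of Corollary~\ref{cor:linear} hold.
\end{lemma}

\begin{proof}
From $n^{1/8}\ge8e^2$ we get $\ln n\ge32$. Hence $\lambda+1\le r/(8e^2\ln n)\le\min\{cr/\ln n,\ r/1000\}$. If $c\ge2$, then $n^{1-1/c}\ge n^{1/2}\ge(8e^2(\lambda+1))^4$. If $c<2$, then $n^{1-1/c}\ge n^{(c-1)/2}\ge e^{40}(\lambda+1)^8$. In both cases $n^{1-1/c}\ge100(\lambda+1)$.

The bounds on $r$ and $c$ give $28cr/d\le\eps\le1$, and in particular $cr\le d/28$. Let $x=cr$. Since $x\ge27\ln^3n$, we have $\ln n\le x^{1/3}/3$ and $x\ge1000$. Therefore
\[
4\log(2crn)\le4\log(2x)+2x^{1/3}\le3x^{2/3}\le\frac x{\ln n}=\eps r,
\]
so $\eps$ is admissible. Since $(c-1+\eps)r\le cr$, the point $z$ has no close points.
\end{proof}

\end{document}
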